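\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lem}{Lemma}[section]
\setlist[enumerate]{label=\rm(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\Rc}{\mathcal R}
\newcommand{\hh}{\mathfrak h}
\newcommand{\bb}{\mathfrak b}
\newcommand{\sq}{\mathfrak s}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\bmo}{\mathrm{bmo}}

\begin{document}
\title{Bounded boundary controls for a singular/degenerate wave equation:\\ BMO reachable spaces and doubling of the minimal time}
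\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation
\[
u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0,\qquad x\in(0,1),
\]
with $0\le\alpha<2$ and $(1-\alpha-\beta)^2\ge4\mu$, fixed at $x=1$ and controlled at $x=0$. It is known to be exactly controllable by $L^2$ controls in every time $T>T_*=4/(2-\alpha)$. We extend this to $L^p$ controls for $2\le p<\infty$, in the corresponding state spaces, and show that bounded controls behave differently. If the Bessel index of the equation is not a half-integer, the space of states reachable by bounded controls grows strictly until time $2T_*$. From that time on it is a space of functions of bounded mean oscillation, which we identify. An explicit example shows that a unit step cannot be undone by a bounded control before time $2T_*$. For half-integer index the reachable space is constant for $T>T_*$. We also characterize the bounded measurable sets of times on which bounded controls reach the whole BMO space. The main tool is an Ingham-type inequality in $L^1$ for the zeros of Bessel functions.
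\end{abstract}

\section{Introduction and main results}

The boundary control of degenerate waves has been developed mainly for square integrable controls. Gueye \cite{Gu} controlled the weakly degenerate equation from its degenerate endpoint, and control from the regular endpoint was studied in \cite{ACL,AMS}. L\'opez-Garc\'ia \cite{LG} added a drift and an inverse-square potential. He proved exact controllability from the singular endpoint in every time $T>4/(2-\alpha)$, in both the limit-circle and the limit-point cases. For recent observability results with singular or degenerate boundaries, see \cite{HKT,JS,Wei}.

Controls in $L^p$, including $p=\infty$, have been studied for regular strings in \cite{KL,GLS}. For the string with constant coefficients, d'Alembert's formula shows that the exponent does not affect the control time: any state that can be reached at all can be reached within one round trip of a wave.

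We ask how far the integrability of the controls in \cite{LG} can be improved without increasing the time. The answer is that every finite exponent $p\ge2$ is allowed, whereas bounded controls need exactly two round trips, unless the Bessel index is a half-integer. We are not aware of an earlier description of the states reachable by bounded controls for these equations, or of this doubling of the time.\\

Throughout the paper $0\le\alpha<2$ and $\beta,\mu\in\R$ satisfy $\Delta:=(1-\alpha-\beta)^2-4\mu\ge0$. We put
\[
\kappa:=\frac{2-\alpha}{2},\qquad \sigma:=\frac{1-\alpha-\beta}{2},\qquad \nu:=\frac{\sqrt\Delta}{2\kappa},\qquad T_*:=\frac{4}{2-\alpha},
\]
and consider the system of \cite{LG},
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0 &&\text{in }(0,1)\times(0,T),\\
&(B_\nu u)(t)=f(t),\quad u(1,t)=0 &&\text{for }t\in(0,T),\\
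&(u,u_t)(\cdot,0)=U_0 .
\end{aligned}\right.
\end{equation}
Here $B_\nu u=\lim_{x\to0^+}x^{\sqrt\Delta/2-\sigma}u$ if $\nu>0$, and $B_0u=\lim_{x\to0^+}u/(x^\sigma\log(1/x))$. Solutions are defined by transposition in Section \ref{s2}. We write $\Rc^p_T$ for the space of states $(u,u_t)(\cdot,T)$ obtained from $U_0=0$ with controls $f\in L^p(0,T)$.

Let $\A$ be the positive self-adjoint realization of the spatial operator in $L^2_\beta:=L^2((0,1);x^\beta dx)$, and let $\mathcal H^s$, $s\in\R$, be the Hilbert scale with norms $\|\A^{s/2}\cdot\|_{L^2_\beta}$. The formula $\mathcal Uv(x)=\kappa^{1/2}x^{-\alpha/4-\beta/2}v(x^\kappa)$ defines a unitary map from $L^2(0,1)$ onto $L^2_\beta$. To a state $U=(u_0,u_1)$ in $Y^2:=\mathcal H^{1/2-\nu}\times\mathcal H^{-1/2-\nu}$ we attach the two functions
\begin{equation}\label{profiles}
v_0:=\mathcal U^{-1}\A^{1/4-\nu/2}u_0,\qquad v_1:=\mathcal U^{-1}\A^{-1/4-\nu/2}u_1
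\end{equation}
of $L^2(0,1)$, \emph{extended by zero to $\R$}. The state spaces are
\[
Y^p:=\{U\in Y^2: v_0,v_1\in L^p(\R)\}\quad(2\le p<\infty),\qquad
Y^{\BMO}:=\{U\in Y^2: v_0,v_1\in\BMO(\R)\},
\]
each normed by the sum of the norms of $v_0$ and $v_1$.

\begin{theorem}\label{main}
Assume that $\nu-\frac12\notin\Z$.
\begin{enumerate}
\item For every $T>0$ we have $\Rc_T^\infty\subset Y^{\BMO}$. Equality holds if and only if
\[
T\ge 2T_*=\frac{8}{2-\alpha}.
\]
For such $T$, any $U_0\in Y^{\BMO}$ can be steered to any $U_T\in Y^{\BMO}$ by a control satisfying $\|f\|_{L^\infty}\le C_T(\|U_0\|_{Y^{\BMO}}+\|U_T\|_{Y^{\BMO}})$.
\item If $0<T_1<T_2\le2T_*$, then $\Rc^\infty_{T_1}\subsetneq\Rc^\infty_{T_2}$.
\item Let $0<\varepsilon<T<2T_*$. Suppose that $f\in L^2(0,T)$ equals $1$ on $(0,\varepsilon)$ and steers the zero state to the zero state. Then $\|f\|_{L^p}\ge cp$ for some $c>0$ and all large $p$. In particular, $f$ is unbounded.
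\end{enumerate}
\end{theorem}

Parts (ii) and (iii) involve no choice of state space. By (iii), the state created by a rectangular pulse of length $\varepsilon$ cannot be brought to rest by a bounded control in a time shorter than $2T_*-\varepsilon$. By (i) and Baire's theorem, a generic element of $Y^{\BMO}$ needs the full time $2T_*$.

The threshold $2T_*$ is a special case of the following criterion.

\begin{theorem}\label{sets}
Let $\nu\ge0$ and let $E\subset(0,T)$ be measurable. System \eqref{problem} is exactly controllable in $Y^{\BMO}$ by bounded controls vanishing outside $E$ if and only if
\begin{equation}\label{D}\tag{D}
\begin{gathered}
\text{for almost every }t\in\R\text{ there are }m,n\in\Z\text{ such that}\\
t+mT_*\in E,\qquad t+nT_*\in E,\qquad (m-n)\left(\nu-\tfrac12\right)\notin\Z .
\end{gathered}
\end{equation}
\end{theorem}

Thus almost every ray must meet the control twice, and the number of round trips between the two encounters is subject to an arithmetic restriction. In particular $|E|\ge2T_*$. For integer $\nu$, condition \eqref{D} says that $E$ covers $\R/2T_*\Z$ up to a null set. For half-integer $\nu$ it never holds.

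The third result describes what can be done after a single round trip.

\begin{theorem}\label{finite}
Let $\nu\ge0$ and $T>T_*$.
\begin{enumerate}
\item For $2\le p<\infty$ we have $\Rc^p_T=Y^p$, and \eqref{problem} is exactly controllable in $Y^p$ by $L^p$ controls.
\item Assume also $T<2T_*$. Let $\mathcal C_p(U)$ be the infimum of the $L^p(0,T)$ norms of the controls steering $0$ to $U$. Let $\mathcal B$ be the unit ball of $Y^{\BMO}$, and let $\mathcal B_N$ consist of the states in $\mathcal B$ whose components are combinations of the first $N$ eigenfunctions of $\A$. Then
\[
\sup_{U\in\mathcal B}\mathcal C_p(U)\asymp p\quad(2\le p<\infty),\qquad
\sup_{U\in\mathcal B_N}\mathcal C_\infty(U)\asymp\log N\quad(N\ge2),
\]
with constants independent of $p$ and $N$.
\item If $\nu-\frac12\in\Z$, then $\Rc_T^\infty$ is the same for all $T>T_*$.
\end{enumerate}
\end{theorem}

The case $p=2$ of (i) is the theorem of \cite{LG}; see Remark \ref{pivot}. The doubling is caused by the singular endpoint, but the control need not act there.

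\begin{corollary}\label{regular}
Theorems \ref{main}--\ref{finite} also hold for the control $u(1,t)=f(t)$, with the homogeneous condition of $\A$ at $x=0$. In this case $Y^2$ is replaced by $L^2_\beta\times\mathcal H^{-1}$, and \eqref{profiles} by $v_0=\mathcal U^{-1}u_0$, $v_1=\mathcal U^{-1}\A^{-1/2}u_1$.
\end{corollary}

Here are three examples. In the setting of \cite{Gu} one has $\beta=\mu=0$, $0\le\alpha<1$ and $\nu=(1-\alpha)/(2-\alpha)$, so the time doubles for every $\alpha\in(0,1)$ but not for $\alpha=0$. The hanging chain driven by a force at its free end has $\alpha=1$, $\beta=\mu=0$ and $\nu=0$, and the time passes from $4$ to $8$. Radial waves in the unit ball of $\R^d$, $d\ge2$, have $\nu=d/2-1$. With bounded radial Dirichlet controls, their reachable space is constant for $T>2$ if $d$ is odd, and grows strictly until $T=4$ if $d$ is even.\\

The mechanism is the following. To leading order, a round trip multiplies the positive and negative frequencies of a wave by $e^{i\theta}$ and $e^{-i\theta}$, where $\theta=\pi(\nu-\frac12)$. It therefore acts as a combination of the identity and the Hilbert transform $H$. Such phase shifts are familiar at caustics \cite{CR}. Two round trips then produce $L^\infty+HL^\infty$, which is BMO by the theorem of Fefferman and Stein \cite{FS}. Condition \eqref{D} is an analogue, at each instant, of the rank condition of Janson \cite{Ja} and Uchiyama \cite{Uc}.

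The dual statement, Proposition \ref{obs}, bounds a Hardy space norm by the $L^1$ norm of a nonharmonic Fourier series. In Nazarov's $L^1$ Ingham inequality (see \cite{JaSa}) the coefficients carry weights $1/k$ counted from one end of the spectrum. Our inequality gives weights $1/|k|$ counted from its middle, which is impossible for harmonic frequencies. We remove the lower order terms by the compactness--uniqueness method of \cite{BLR}. For measurable sets this requires an additional regularity argument, Lemma \ref{selection}.\\

Section \ref{s2} recalls the spectral theory of $\A$ and reduces \eqref{problem} to a moment problem. Section \ref{s3} identifies the state spaces with spaces of Fourier coefficients. Section \ref{s4} contains the observability inequality and the proofs of the main results. The appendix collects what we need about Bessel functions.

\section{Singular Sturm--Liouville framework}\label{s2}

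\subsection{Spectral decomposition}
We take the following facts from \cite[Section 2]{LG}. The operator
\[
\A u=-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u
\]
is self-adjoint in $L^2_\beta$ under the condition $u(1)=0$, together with $B_\nu u=0$ when $\nu<1$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The functions
\[
\Theta_k(r):=\frac{\sqrt{2r}\,J_\nu(j_kr)}{|J_\nu'(j_k)|},\qquad \Phi_k:=\mathcal U\Theta_k,\qquad k\ge1,
\]
form orthonormal bases of $L^2(0,1)$ and $L^2_\beta$, respectively, and $\A\Phi_k=\gamma_k^2\Phi_k$ with $\gamma_k=\kappa j_k$.

Set $\Z^*=\Z\setminus\{0\}$ and
\[
\theta:=\pi\left(\nu-\tfrac12\right),\qquad \omega_k:=\pi k+\frac\theta2\quad(k\ge1).
\]
Extend $j_k$, $\gamma_k$ and $\omega_k$ to $k\in\Z^*$ as odd sequences. By \eqref{zeros},
\begin{equation}\label{eps}
j_k=\omega_k+O(1/|k|).
\end{equation}

\subsection{Definition of weak solution}
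Test \eqref{problem} against $\Phi_k$ in $L^2_\beta$. Green's formula leaves the boundary term $\lim_{x\to0^+}x^{\alpha+\beta}(u\Phi_k'-u_x\Phi_k)=d_kf$, where
\[
d_k:=\sqrt\Delta\lim_{x\to0^+}x^{-\sigma-\sqrt\Delta/2}\Phi_k(x)\quad(\nu>0),\qquad
d_k:=\lim_{x\to0^+}x^{-\sigma}\Phi_k(x)\quad(\nu=0);
\]
see \cite[Section 4]{LG}. We therefore define the solution as $u=\sum_ku_k(t)\Phi_k$, where
\begin{equation}\label{modes}
u_k''+\gamma_k^2u_k=d_kf,\qquad k\ge1 .
\end{equation}
The number $d_k$ is a fixed positive multiple of $j_k^\nu/|J_\nu'(j_k)|$. Hence \eqref{zeros} gives a constant $C_0>0$ such that
\begin{equation}\label{dk}
d_k>0,\qquad d_k=C_0\gamma_k^{\nu+1/2}\bigl(1+O(1/k)\bigr).
\end{equation}

\begin{remark}\label{pivot}
In \cite{LG} the space $X=\mathcal H^{\nu+1/2}\times\mathcal H^{\nu-1/2}$ is identified with its own dual. We keep $L^2_\beta$ as the pivot, so that $f$ is the boundary value in \eqref{problem}. For the classical string this gives the usual space $Y^2=L^2\times H^{-1}$. The map
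\[
(u_0,u_1)\mapsto(\A^{-\nu-1/2}u_1,\,-\A^{1/2-\nu}u_0)
\]
is an isomorphism from $Y^2$ onto $X$. By \eqref{modes}, it carries our solutions to the weak solutions of \cite{LG} with the same control. All our results therefore transfer to that formulation.
\end{remark}

Let $U=(u_0,u_1)$ have coefficients $u_{0,k},u_{1,k}$ in the basis $(\Phi_k)$. We use the coordinates
\[
c_k(U):=\frac{\kappa}{d_{|k|}}\bigl(u_{1,|k|}+i\gamma_ku_{0,|k|}\bigr),\qquad k\in\Z^* .
\]
Along a solution, $c_k'=i\gamma_kc_k+\kappa f$. \emph{From now on we use $\kappa t$ as the time variable, so that $T_*=2$.} Then
\begin{equation}\label{duhamel}
c_k(U(T))=e^{ij_kT}c_k(U_0)+\bigl(\M[f(T-\cdot)]\bigr)_k,\qquad\text{where}\quad
(\M g)_k:=\int_\R g(t)e^{ij_kt}\,dt .
\end{equation}
Controls are always extended by zero outside their interval of definition.

\section{BMO spaces and wave dynamics}\label{s3}

\subsection{Sequence spaces}
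Let $\T=\R/2\Z$. For a sequence $a=(a_k)_{k\in\Z^*}$ put
\[
F_a^\pm(t):=\sum_{\pm k>0}a_ke^{i\pi kt},\qquad |a|_s^2:=\sum_k|k|^{2s}|a_k|^2 .
\]
We denote by $\hh$, $\sq^p$ ($2\le p\le\infty$) and $\bb$ the spaces of sequences for which both $F^+_a$ and $F^-_a$ belong to $L^1(\T)$, $L^p(\T)$ and $\BMO(\T)$, respectively. In each case the norm is the sum of the two norms. Sequences indexed by $k\ge1$ are extended by zero. We use the following classical facts; see \cite{Ga}.

\begin{enumerate}[label=\rm(F\arabic*)]
\item (M.~Riesz; Spanne and Stein.) The map $g\mapsto\bigl(\int_0^2g(t)e^{i\pi kt}dt\bigr)_{k\in\Z^*}$ is bounded from $L^p(\T)$ to $\sq^p$ for $2\le p<\infty$, and from $\BMO(\T)$ to $\bb$.
\item (Fefferman.) Finitely supported sequences are dense in $\hh$, and $\bb$ is the dual of $\hh$ for the pairing $\sum a_kc_k$.
\item (Hardy.) We have $\sum|a_k|/|k|\le C\|a\|_\hh$. Equivalently, $\|c\|_\bb\le C\sup_k|kc_k|$.
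\item (John--Nirenberg.) We have $\|c\|_{\sq^p}\le Cp\|c\|_\bb$ for $2\le p<\infty$.
\end{enumerate}
In particular $\ell^1\subset\bb\subset\sq^p\subset\ell^2\subset\hh\subset\ell^\infty$ for $2\le p<\infty$, with continuous inclusions.

On the line, let $g_I$ be the mean of $g$ over an interval $I$, and set $\|g\|_{\bmo}:=\|g\|_{\BMO(\R)}+\sup_{|I|=1}\int_I|g|$. For $|I|\le1$ one has $|g_I|\le C\log(2/|I|)\|g\|_\bmo$. Comparing $e^{i\lambda t}g$ on $I$ with $e^{i\lambda t_I}g_I$, where $t_I\in I$, we obtain
\begin{equation}\label{mult}
\|e^{i\lambda t}g\|_\bmo\le C_\lambda\|g\|_\bmo,\qquad\lambda\in\R .
\end{equation}

\subsection{Identification of the state spaces}
The next lemma is a transplantation theorem. For Fourier--Bessel series in $L^p$ such theorems are known, see \cite{Gi,CS}. For related results on Hardy spaces, see \cite{Ka,DPRS}. We include a proof of the form that we need.

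\begin{lemma}\label{transplant}
Let $b=(b_k)_{k\ge1}\in\ell^2$, and let $v=\sum b_k\Theta_k$ be extended by zero. Then
\[
\|v\|_{L^p}\asymp\|b\|_{\sq^p}\quad(2\le p<\infty),\qquad \|v\|_{\BMO(\R)}\asymp\|b\|_\bb .
\]
\end{lemma}

\begin{proof}
We use the function $\J$, the phase $\delta$ and the measure $\eta$ of the appendix.

\emph{From $b$ to $v$.} Put $g(t)=\sum b_ke^{i\omega_kt}=e^{i\theta t/2}F_b^+(t)$ and $V(r)=\int g(sr)\,d\eta(s)$. Since $|g|$ is periodic,
\[
\|g(s\,\cdot)\|_{L^p(0,1)}\le C(1+|s|^{-1/p})\|b\|_{\sq^p},
\qquad\text{and so}\qquad \|V\|_{L^p(0,1)}\le C\|b\|_{\sq^p}.
\]
Lemmas \ref{A1} and \ref{A2} give, first for finite sums and then by passing to the limit in $L^2$,
\[
\|v-\sqrt2\,V\|_{L^\infty(0,1)}\le C\sum|b_k|/k\le C|b|_0 .
\]
This proves $\|v\|_{L^p}\le C\|b\|_{\sq^p}$.

Now let $\|b\|_\bb\le1$. Then $\|g\|_\bmo\le C$ by \eqref{mult}. The BMO seminorm is invariant under dilations, so $\|V\|_{\BMO(\R)}\le C$. Thus $v$ has bounded mean oscillation on the subintervals of $(0,1)$. To treat the extension by zero, it suffices to bound the means of $v$ over $(0,h)$ and $(1-h,1)$ for $0<h\le1/2$.

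Let $I=(0,h)$. Since $\eta(\R)=0$,
\[
|V_I|=\left|\int(g_{sI}-g_I)\,d\eta(s)\right|\le C\int\bigl(1+\bigl|\log|s|\bigr|\bigr)\,d|\eta|(s)\le C .
\]
On $(1/2,1)$, formula \eqref{hankel} shows that $v$ differs by a bounded function from $\sqrt2\,W$, where
\[
W(r)=\sum b_k\cos(\omega_kr-\delta)=\tfrac12\bigl(e^{-i\delta}g(r)+e^{i\delta}g(-r)\bigr).
\]
We have $\|W\|_{\BMO(\R)}\le C$. Moreover $W$ is odd about $r=1$, because $\omega_k-\delta=\pi k-\pi/2$. Its mean over $(1-h,1+h)$ is therefore zero, and its mean over $(1-h,1)$ is bounded. Hence $\|v\|_{\BMO(\R)}\le C$.

\emph{From $v$ to $b$.} For $s\ne0$ define the $2$-periodic function
\[
V_s(t):=\frac1{|s|}\sum_{n\in\Z}e^{i\theta(t+2n)/2}\,v\!\left(\frac{t+2n}{s}\right).
\]
Then $\int_0^1v(r)e^{i\omega_ksr}dr=\int_0^2V_s(t)e^{i\pi kt}dt$ for $k\ge1$. Since $b_k=\int_0^1v\Theta_k$, Lemmas \ref{A1} and \ref{A2} give
\begin{equation}\label{bk}
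b_k=\sqrt2\int_0^2\left(\int V_s(t)\,d\eta(s)\right)e^{i\pi kt}\,dt+O\bigl(\|v\|_{L^1}/k\bigr).
\end{equation}
By (F3), the error term has norm at most $C\|v\|_{L^1}$ in $\bb$.

On an interval of length $2$, at most $C(1+|s|)$ terms of $V_s$ are nonzero. H\"older's inequality gives
\[
\|V_s\|_{L^p(\T)}\le C(1+|s|^{-1})\|v\|_{L^p}.
\]
Since $v$ is supported in $[0,1]$, the John--Nirenberg inequality gives $\|v\|_{L^4}\le C\|v\|_{\BMO(\R)}$. Consequently
\[
\|v(\cdot/s)\|_\bmo\le\|v\|_{\BMO(\R)}+|s|^{1/4}\|v\|_{L^4}\le C(1+|s|^{1/4})\|v\|_{\BMO(\R)},
\]
and \eqref{mult} yields
\[
\|V_s\|_{\BMO(\T)}\le C(|s|^{-1}+|s|^{1/4})\|v\|_{\BMO(\R)} .
\]
Both bounds on $V_s$ are integrable against $|\eta|$. We conclude by applying (F1) in \eqref{bk}.
\end{proof}

\begin{proposition}\label{iso}
The map $U\mapsto c(U)$ is an isomorphism from $Y^p$ onto $\sq^p$ for $2\le p<\infty$, and from $Y^{\BMO}$ onto $\bb$.
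\end{proposition}

\begin{proof}
Let $v_{0,k},v_{1,k}$ be the coefficients of \eqref{profiles} in the basis $(\Theta_k)$. Then
\[
c_{\pm k}(U)=\frac{\kappa\gamma_k^{\nu+1/2}}{d_k}\,(v_{1,k}\pm iv_{0,k}),\qquad k\ge1 .
\]
By \eqref{dk}, the map is an isomorphism from $Y^2$ onto $\ell^2$. Replacing the factor $\kappa\gamma_k^{\nu+1/2}/d_k$ by its limit changes $c(U)$ by a sequence of $\ell^1$ norm at most $C\|U\|_{Y^2}$. The result now follows from Lemma \ref{transplant}.
\end{proof}

\subsection{Spectral representation of solutions}
The observations dual to \eqref{duhamel} are the sums $y_a(t)=\sum a_ke^{ij_kt}$. We split them as $y_a=\tilde y_a+\rho_a$, where
\[
\tilde y_a(t):=e^{i\theta t/2}F_a^+(t)+e^{-i\theta t/2}F_a^-(t),\qquad
\rho_a(t):=\sum_ka_k\bigl(e^{ij_kt}-e^{i\omega_kt}\bigr).
\]
Similarly, we set $(\widetilde\M g)_k:=\int g(t)e^{i\omega_kt}dt$.

\begin{lemma}\label{remainder}
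For every bounded interval $I$ and every $g\in L^2(I)$,
\[
\|\rho_a\|_{L^2(I)}\le C_I|a|_{-1},\qquad \|\rho_a'\|_{L^2(I)}\le C_I|a|_0,\qquad
\|\M g-\widetilde\M g\|_{\ell^1}\le C_I\|g\|_{L^2(I)} .
\]
\end{lemma}

\begin{proof}
Parseval's identity, applied separately to $k>0$ and $k<0$, gives $\|\sum a_ke^{i\omega_kt}\|_{L^2(I)}\le C_I|a|_0$. Put $\epsilon_k=j_k-\omega_k$. By \eqref{eps} there is $M$ with $|\epsilon_k|^n\le M^n/|k|$ for all $n\ge1$. The first estimate follows from
\[
\rho_a(t)=\sum_{n\ge1}\frac{(it)^n}{n!}\sum_k\epsilon_k^na_ke^{i\omega_kt}.
\]
The second follows from $\rho_a'=\rho_{Da}+\sum i\epsilon_ka_ke^{i\omega_kt}$, where $(Da)_k:=ij_ka_k$. The first estimate gives by duality $|\M g-\widetilde\M g|_1\le C_I\|g\|_{L^2(I)}$, and the Cauchy--Schwarz inequality gives the third.
\end{proof}

Since $|a|_{-1}\le C\|a\|_{\ell^\infty}$, the formula $y_a=\tilde y_a+\rho_a$ defines a bounded map from $\hh$ to $L^1(I)$. For $a\in\ell^2$ the series $\sum a_ke^{ij_kt}$ converges to $y_a$ in $L^2(I)$.

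\begin{proposition}[Admissibility]\label{admi}
Let $I$ be a bounded interval and $2\le p<\infty$. The operator $\M$ is bounded from $L^p(I)$ to $\sq^p$ and from $L^\infty(I)$ to $\bb$. For each $t\in\R$, the map $c\mapsto(e^{ij_kt}c_k)_k$ is an isomorphism of $\sq^p$ and of $\bb$.
\end{proposition}

\begin{proof}
For $\pm k>0$, the numbers $(\widetilde\M g)_k$ are Fourier coefficients of the $2$-periodization of $e^{\pm i\theta t/2}g$. The first assertion follows from (F1) and Lemma \ref{remainder}.

Multiplication of $c_k$ by $e^{i\omega_kt}$ translates $F_c^\pm$ and multiplies it by a unimodular constant. By \eqref{eps}, the remaining sequence $(e^{ij_kt}-e^{i\omega_kt})c_k$ has $\ell^1$ norm at most $C_t|c|_0$. The inverse map is obtained by changing $t$ to $-t$.
\end{proof}

By \eqref{duhamel} and Propositions \ref{iso} and \ref{admi}, $L^p$ controls keep the state in $Y^p$, and bounded controls keep it in $Y^{\BMO}$. Moreover,
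\begin{equation}\label{reach}
c(\Rc^p_T)=\M L^p(0,T),\qquad 2\le p\le\infty .
\end{equation}
Exact controllability in $Y^{\BMO}$ by bounded controls vanishing outside $E$ is equivalent to $\M L^\infty(T-E)=\bb$, and likewise for finite $p$.

\section{Exact controllability}\label{s4}

\subsection{Concentrated observations}
All our lower bounds come from one family of test functions,
\[
w_h(t):=\sum_{k\in\Z^*}(1-h)^{|k|}e^{ij_kt},\qquad 0<h\le1/2 .
\]
Define real functions $P_h,Q_h$ by $P_h(s)+iQ_h(s)=2\sum_{k\ge1}(1-h)^ke^{i\pi ks}$. Then $1+P_h$ is the Poisson kernel, and $Q_h=\frac2\pi\frac{d}{ds}\log|1-(1-h)e^{i\pi s}|$ is its conjugate. Therefore, for $|s|\le1$ and fixed $0<\varepsilon\le1$,
\begin{equation}\label{kernels}
|P_h(s)|+|Q_h(s)|\le\frac{C}{h+|s|},\qquad \|P_h\|_{L^1(-1,1)}\le4,\qquad
\int_0^\varepsilon Q_h=\frac2\pi\log\frac1h+O(1).
\end{equation}

\begin{lemma}\label{test}
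For $n\in\Z$ and $|s|\le1$,
\begin{equation}\label{wh}
w_h(2n+s)=\cos(n\theta)P_h(s)-\sin(n\theta)Q_h(s)+e_{n,h}(s),\qquad \sup_h\|e_{n,h}\|_{L^2(-1,1)}<\infty .
\end{equation}
If $I$ is a compact interval with $I\cap2\Z\subset\{0\}$, then
\begin{equation}\label{small}
\|w_h\|_{L^{p'}(I)}\le C_I\,h^{-1/p},\qquad 2\le p\le\infty,\quad \frac1p+\frac1{p'}=1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_k=(1-h)^{|k|}$. Then $|a|_{-1}\le C$, so $\rho_a$ is bounded in $L^2_{\rm loc}$ uniformly in $h$. Also
\[
\tilde y_a(2n+s)=\operatorname{Re}\Bigl[e^{in\theta}e^{i\theta s/2}\bigl(P_h(s)+iQ_h(s)\bigr)\Bigr].
\]
By \eqref{kernels}, replacing $e^{i\theta s/2}$ by $1$ produces a uniformly bounded error. This proves \eqref{wh}.

For $n\ne0$, the points $2n+s\in I$ have $|s|$ bounded below, so $P_h(s)$ and $Q_h(s)$ are bounded there. For $n=0$ the term $Q_h$ is absent, and $\|P_h\|_{L^{p'}}\le\|P_h\|_{L^1}^{1/p'}\|P_h\|_{L^\infty}^{1/p}\le Ch^{-1/p}$. This proves \eqref{small}.
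\end{proof}

\subsection{Exact observability in $L^1$}
The following lemma provides the gain of regularity needed for uniqueness on a measurable set. We identify a point $t\in\R$ with $e^{i\pi t}$ on the boundary of the unit disc $\mathbb D$.

\begin{lemma}\label{selection}
Let $F$ be bounded and holomorphic in $\mathbb D$, let $I$ be a bounded open interval, and let $g_1,\dots,g_N\in W^{1,2}(I)$. If the boundary values of $F$ satisfy $F(t)\in\{g_1(t),\dots,g_N(t)\}$ for almost every $t\in I$, then $F\in W^{1,2}(I)$.
\end{lemma}

\begin{proof}
Take the $g_l$ continuous. Fix $t_0\in I$, and put $\zeta=e^{i\pi t_0}$ and $\Pi(w)=\prod_l(w-g_l(t_0))$. The boundary values of $\Pi\circ F$ tend to $0$ at $\zeta$ outside a null set. Since $\Pi\circ F$ is their Poisson integral, $\Pi(F(z))\to0$ as $z\to\zeta$ in $\mathbb D$. The sets $\mathbb D\cap\{|z-\zeta|<\varepsilon\}$ are connected, so $F(z)$ converges to one root of $\Pi$. Thus $F$ extends continuously to $I$, and $F(t)\in\{g_1(t),\dots,g_N(t)\}$ for every $t\in I$.

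For $[s,t]\subset I$, the connected set $F([s,t])$ is contained in $\bigcup_lg_l([s,t])$. The diameter of a connected set is at most its one-dimensional Hausdorff measure. Hence
\[
|F(t)-F(s)|\le\sum_l\int_s^t|g_l'| .
\]
So $F$ is absolutely continuous and $|F'|\le\sum_l|g_l'|\in L^2(I)$.
\end{proof}

In the present time variable, \eqref{D} says that for almost every $t$ there are integers $m,n$ with $t+2m,\,t+2n\in E$ and $\sin((m-n)\theta)\ne0$.

\begin{proposition}[Exact observability]\label{obs}
For a bounded measurable set $E\subset\R$, the following are equivalent.
\begin{enumerate}
\item $E$ satisfies \eqref{D}.
\item There is $C$ such that $\|a\|_\hh\le C\int_E|y_a|$ for all $a\in\hh$.
\item There is $C$ such that $\sum_k|a_k|/|k|\le C\int_E|y_a|$ for all $a\in\hh$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). For every integer $m$,
\[
\tilde y_a(t+2m)=e^{im\theta}e^{i\theta t/2}F_a^+(t)+e^{-im\theta}e^{-i\theta t/2}F^-_a(t).
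\]
If $\sin((m-n)\theta)\ne0$, we can solve the two equations corresponding to $m$ and $n$:
\begin{equation}\label{solve}
F_a^\pm(t)=\pm e^{\mp i\theta t/2}\,
\frac{e^{\mp in\theta}\,\tilde y_a(t+2m)-e^{\mp im\theta}\,\tilde y_a(t+2n)}{2i\sin((m-n)\theta)} .
\end{equation}
For almost every $t\in(-1,3)$ we choose $m,n$ as in \eqref{D}. Only finitely many pairs occur, since $E$ is bounded. Integrating \eqref{solve} over $(0,2)$ and using Lemma \ref{remainder}, we get
\begin{equation}\label{weak}
\|a\|_\hh\le C\int_E|\tilde y_a|\le C\int_E|y_a|+C|a|_{-1}.
\end{equation}
The space $\hh\subset\ell^\infty$ is compactly embedded in the space normed by $|\cdot|_{-1}$. By the usual compactness argument, \eqref{weak} implies that
\[
\mathcal N:=\{a\in\hh: y_a=0\text{ a.e. on }E\}
\]
has finite dimension, and that (ii) holds if $\mathcal N=\{0\}$.

Let $a\in\mathcal N$. Then $\tilde y_a=-\rho_a$ almost everywhere on $E$. By \eqref{solve}, at almost every point of $(-1,3)$ each of $F^+_a$ and $F^-_a$ agrees with one of finitely many functions. These functions are linear combinations of translates of $\rho_a$, multiplied by $e^{\mp i\theta t/2}$. Since $\rho_a\in L^2_{\rm loc}$, we first obtain $F_a^\pm\in L^2(\T)$, that is, $a\in\ell^2$.

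Lemma \ref{remainder} now gives $\rho_a\in W^{1,2}_{\rm loc}$. In particular $F_a^\pm$ are bounded, so $F^+_a$ and $\overline{F^-_a}$ are boundary values of bounded holomorphic functions. Lemma \ref{selection} shows that $F_a^\pm\in W^{1,2}(\T)$. Hence the sequence $Da=(ij_ka_k)_k$ belongs to $\ell^2\subset\hh$, and $y_a\in W^{1,2}_{\rm loc}$ with $y_a'=y_{Da}$. The derivative of a Sobolev function vanishes almost everywhere on its zero set, so $Da\in\mathcal N$.

If $\mathcal N\ne\{0\}$, then $D$ has an eigenvector $a\in\mathcal N$. The $j_k$ are distinct, so $y_a$ is a nonzero multiple of a single exponential. Such a function vanishes nowhere, while $|E|>0$. Thus $\mathcal N=\{0\}$.

(ii)$\Rightarrow$(iii). This is (F3).

(iii)$\Rightarrow$(i). Suppose that \eqref{D} fails. As $E$ is bounded, there are a set $\Omega\subset(0,2)$ of positive measure and a finite set $S\subset\Z$ such that
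\[
\{n\in\Z:t+2n\in E\}=S\quad\text{for all }t\in\Omega,\qquad \sin((m-n)\theta)=0\quad\text{for all }m,n\in S .
\]
Choose $n_0\in S$, or $n_0=0$ if $S$ is empty. Let $t_0$ be a density point of $\Omega$, and put $\tau=t_0+2n_0$. The function $w_h(\cdot-\tau)$ equals $y_a$ for $a_k=(1-h)^{|k|}e^{-ij_k\tau}$, and
\begin{equation}\label{big}
\sum_k|a_k|/|k|=2\log(1/h).
\end{equation}
Write a point of $E$ as $t=t_0+2n+s$ with $|s|\le1$; only finitely many $n$ occur. If $t_0+s\in\Omega$, then $n\in S$, so the term with $Q_h$ is absent from the expansion \eqref{wh} of $w_h(t-\tau)$. Therefore
\[
\int_E|y_a|\le C+C\int_{\{|s|\le1,\ t_0+s\notin\Omega\}}\frac{ds}{h+|s|}.
\]
Let $\phi(\ell)$ be the measure of $\{|s|\le\ell: t_0+s\notin\Omega\}$. By the choice of $t_0$, $\phi(\ell)=o(\ell)$ as $\ell\to0$. The last integral equals
\[
\frac{\phi(1)}{1+h}+\int_0^1\frac{\phi(\ell)}{(h+\ell)^2}\,d\ell=o\bigl(\log(1/h)\bigr)\qquad\text{as }h\to0 .
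\]
Together with \eqref{big}, this contradicts (iii).
\end{proof}

\subsection{Controls in one round trip}

\begin{lemma}\label{construct}
Let $T>2$.
\begin{enumerate}
\item For every $c\in\ell^1$ there is $f\in L^\infty(0,T)$ with $\M f=c$ and $\|f\|_{L^\infty}\le C_T\|c\|_{\ell^1}$.
\item For $2\le p\le\infty$ and $c\in\sq^p$ there is $f\in L^p(0,T)$ with $\M f=c$ and $\|f\|_{L^p}\le C_T\|c\|_{\sq^p}$, where $C_T$ does not depend on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $T'\in(2,T)$ and put $\varepsilon=T-T'$. By \eqref{ingham} there is a bounded family $(\psi_k)$ in $L^2(0,T')$ with $(\M\psi_k)_l=\delta_{kl}$. The convolutions
\[
\tilde\psi_k:=\psi_k*\bigl(\varepsilon^{-1}e^{-ij_kt}\mathbf 1_{(0,\varepsilon)}\bigr)
\]
have the same moments as $\psi_k$, are supported in $[0,T]$, and are uniformly bounded. Take $f=\sum c_k\tilde\psi_k$.

(ii) Choose $\chi\in C_c^\infty(0,T)$ with $\sum_n\chi(t+2n)=1$, and put
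\[
f_0(t):=\frac{\chi(t)}2\sum_kc_ke^{-i\omega_kt}=\frac{\chi(t)}2\,\tilde y_c(-t).
\]
Then $\|f_0\|_{L^p}\le C_T\|c\|_{\sq^p}$. The integral $\frac12\int\chi(t)e^{i(\omega_l-\omega_k)t}dt$ equals $\delta_{kl}$ if $kl>0$, and is $O((|k|+|l|)^{-3})$ if $kl<0$. Hence $\|\widetilde\M f_0-c\|_{\ell^1}\le C_T|c|_0$. By Lemma \ref{remainder}, also $\|\M f_0-c\|_{\ell^1}\le C_T|c|_0$. We correct this error by means of (i).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{sets}]
Condition \eqref{D} is unchanged when $E$ is replaced by $T-E$. It therefore suffices to show that $\M L^\infty(E)=\bb$ if and only if $E$ satisfies \eqref{D}. For finitely supported $a$ we have
\begin{equation}\label{pairing}
\int_Ef\,y_a=\sum_ka_k(\M f)_k,\qquad f\in L^\infty(E).
\end{equation}

Assume \eqref{D} and let $c\in\bb$. By (F2) and Proposition \ref{obs}, the functional $y_a|_E\mapsto\sum a_kc_k$ is well defined and has norm at most $C\|c\|_\bb$ for the norm of $L^1(E)$. The Hahn--Banach theorem represents it by some $f\in L^\infty(E)$ with $\|f\|_{L^\infty}\le C\|c\|_\bb$. Then $\M f=c$ by \eqref{pairing}.

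Conversely, suppose $\M L^\infty(E)=\bb$. By the open mapping theorem, every $c\in\bb$ has a preimage of norm at most $C\|c\|_\bb$. Now \eqref{pairing} and (F2) give inequality (ii) of Proposition \ref{obs}, and \eqref{D} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The hypothesis means that $\sin\theta\ne0$.

(i) The inclusion follows from Propositions \ref{iso} and \ref{admi}. If $T\ge4$, then $E=(0,T)$ satisfies \eqref{D} with $m-n=1$. If $T<4$, it does not, because \eqref{D} forces $|E|\ge4$. The assertion, including the bound on $f$, follows from Theorem \ref{sets} and its proof.

(ii) The inclusion is clear from \eqref{reach}. Suppose that the two spaces are equal. By the open mapping theorem, every $f\in L^\infty(0,T_2)$ then has the same moments as some $g\in L^\infty(0,T_1)$ with $\|g\|_{L^\infty}\le C\|f\|_{L^\infty}$. By \eqref{pairing},
\[
\int_0^{T_2}|y_a|\le C\int_0^{T_1}|y_a|,\qquad a\in\ell^1 .
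\]
Choose $t_1$ and $0<\varepsilon\le1$ with $T_1<t_1<t_1+\varepsilon<T_2$, and take $y_a(t)=w_h(t-t_1+2)$. For $t\in[0,T_1]$, the argument $t-t_1+2$ lies in a compact subinterval of $(-2,2)$. So the right-hand side is bounded as $h\to0$, by \eqref{small}. By \eqref{kernels} and \eqref{wh}, the left-hand side is at least
\[
\left|\int_0^\varepsilon w_h(2+s)\,ds\right|=\frac{2|\sin\theta|}{\pi}\log\frac1h+O(1).
\]
This is a contradiction.

(iii) We may assume $\varepsilon\le1$. By \eqref{duhamel} and the symmetry $j_{-k}=-j_k$, we have $\M f=0$. Hence $\int_0^Tf(t)w_h(t-2)\,dt=0$, that is,
\[
\int_0^\varepsilon w_h(t-2)\,dt=-\int_\varepsilon^Tf(t)\,w_h(t-2)\,dt .
\]
We apply \eqref{wh} with $n=-1$ on the left, and \eqref{small} with $I=[\varepsilon-2,T-2]\subset(-2,2)$ on the right. This gives
\[
\frac{2|\sin\theta|}\pi\log\frac1h-C\le Ch^{-1/p}\|f\|_{L^p}.
\]
Take $h=e^{-p}$.
\end{proof}

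\begin{proof}[\bf Proof of Theorem \ref{finite}]
(i) By Proposition \ref{admi} and Lemma \ref{construct}, $\M L^p(0,T)=\sq^p$. Now use \eqref{duhamel} and Proposition \ref{iso}.

(ii) By Proposition \ref{iso} we may work in the unit ball of $\bb$. The upper bound $Cp$ follows from Lemma \ref{construct} and (F4). Suppose that $c_k=0$ for $|k|>N$. The sequences $(e^{i\pi kt})_{1\le\pm k\le N}$ have $\hh$ norm $O(\log N)$, by the classical estimate of the Dirichlet kernel. So (F2) gives $\|c\|_{\sq^\infty}\le C\log N\,\|c\|_\bb$, and Lemma \ref{construct} yields the upper bound $C\log N$.

For the lower bounds, choose $\tau\in(T-2,2)$, which is possible because $T<4$. For $N\le\infty$, let $c_k=e^{ij_k\tau}/|k|$ if $|k|\le N$, and $c_k=0$ otherwise. By (F3), $\|c\|_\bb\le C$ uniformly in $N$. If $f\in L^p(0,T)$ and $\M f=c$, then \eqref{small} with $I=[-\tau,T-\tau]\subset(-2,2)$ gives
\[
2\sum_{k=1}^N\frac{(1-h)^k}{k}=\int_0^Tf(t)\,w_h(t-\tau)\,dt\le Ch^{-1/p}\|f\|_{L^p}.
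\]
For finite $p$, take $N=\infty$ and $h=e^{-p}$; the left-hand side is $2p$. For $p=\infty$ and finite $N$, take $h=1/N$; the left-hand side is at least $\frac12\log N$.

(iii) Here $\theta\in\pi\Z$, so $e^{2in\omega_k}=e^{in\theta}$ for all $n\in\Z$ and all $k\in\Z^*$. Let $f$ be a bounded control on any interval $(0,T_1)$, and put
\[
g(t):=\sum_{n\ge0}e^{in\theta}f(t+2n),\qquad 0<t<2 .
\]
Then $g$ is bounded and $\widetilde\M g=\widetilde\M f$. By Lemma \ref{remainder}, $\M f-\M g\in\ell^1$. Lemma \ref{construct}(i) shows that $\M f\in\M L^\infty(0,T)$ for every $T>2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{regular}]
Green's formula now gives \eqref{modes} with $d_k=-\Phi_k'(1)=(-1)^{k+1}(2\kappa)^{1/2}\gamma_k$. With the new functions $v_0,v_1$,
\[
c_{\pm k}(U)=(-1)^{k+1}(\kappa/2)^{1/2}(v_{1,k}\pm iv_{0,k}).
\]
Multiplication by $(-1)^k$ is a translation on $\T$, so Proposition \ref{iso} still follows from Lemma \ref{transplant}. The numbers $d_k$ enter nowhere else.
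\end{proof}

\appendix
\section{Bessel functions}
Put $\J(z):=\sqrt{\pi z/2}\,J_\nu(z)$ for $z\ge0$, and $\delta:=\nu\pi/2+\pi/4$. The function $\J$ is $z^{\nu+1/2}$ times an entire function. We use the following standard asymptotic formulas \cite[Chapters VII and XV]{Wa}. As $z\to\infty$,
\begin{equation}\label{hankel}
\J(z)=\cos(z-\delta)-\frac{4\nu^2-1}{8z}\sin(z-\delta)+O(z^{-2}),\qquad \J'(z)=-\sin(z-\delta)+O(z^{-1}).
\end{equation}
As $k\to\infty$,
\begin{equation}\label{zeros}
j_k=\pi\left(k+\frac\nu2-\frac14\right)+O(1/k),\qquad \sqrt{\pi j_k/2}\,|J_\nu'(j_k)|=1+O(1/k).
\end{equation}
The sequence $(j_k)_{k\in\Z^*}$ is uniformly separated and has uniform density $1/\pi$. Beurling's theorem \cite[Theorem 9.2]{KoLo} therefore gives, for every $T>2$,
\begin{equation}\label{ingham}
\int_0^T\Bigl|\sum_ka_ke^{ij_kt}\Bigr|^2dt\asymp\sum_k|a_k|^2 .
\end{equation}

\begin{lem}\label{A1}
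Uniformly in $0<r<1$, we have $\Theta_k(r)=\sqrt2\,\J(\omega_kr)+O(1/k)$.
\end{lem}

\begin{proof}
The function $\J$ is bounded, so \eqref{zeros} gives $\Theta_k(r)=\sqrt2\,\J(j_kr)+O(1/k)$. Since $|\J'(z)|\le C(1+z^{-1/2})$, the quantity $r|\J'(\xi r)|$ is bounded for $0<r<1$ and $\xi\ge\min(j_1,\omega_1)>0$. Now apply the mean value theorem and \eqref{eps}.
\end{proof}

\begin{lem}\label{A2}
There is a complex measure $\eta$ on $\R$ such that
\[
\J(z)=\int e^{izs}\,d\eta(s)\quad(z\ge0),\qquad \int\bigl(|s|^{-1}+|s|^{1/4}\bigr)\,d|\eta|(s)<\infty .
\]
In particular, $\eta(\R)=\J(0)=0$.
\end{lem}

\begin{proof}
Let $R(z)=\J(z)-\cos(z-\delta)$ for $z\ge0$. Extend $R$ continuously to $\R$ so that it is smooth on $(-\infty,0]$ and vanishes for $z\le-1$. By \eqref{hankel} and the behaviour of $\J$ at $0$, we have $R\in L^2(\R)$ and $R'\in L^{3/2}(\R)$.

Let $\Psi(s)=\frac1{2\pi}\int R(z)e^{-izs}dz$. Then $\Psi\in L^2$, and $s\Psi\in L^3$ by the Hausdorff--Young inequality. H\"older's inequality gives $\int(1+|s|^{1/4})|\Psi|\,ds<\infty$.

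By \eqref{hankel}, $R$ is the sum of a multiple of $z^{-1}\sin(z-\delta)\mathbf 1_{z>1}$ and a function that is $O((1+|z|)^{-2})$. The Fourier transform of the first term is smooth on $(-1,1)$, and that of the second is H\"older continuous of order $1/2$. So $\Psi$ is H\"older continuous near $0$. After adding to $R$ a suitable element of $C_c^\infty(-2,-1)$, we may assume that $\Psi(0)=0$. Then $\int|s|^{-1}|\Psi|\,ds<\infty$.

Let $\eta$ be the sum of $\Psi(s)\,ds$ and the point masses $\frac12e^{\mp i\delta}$ at $s=\pm1$. Fourier inversion gives the stated formula.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering, \emph{Control and stabilization of degenerate wave equations}, SIAM J. Control Optim. 55 (2017).
\bibitem{AMS} B. Allal, A. Moumni, J. Salhi, \emph{Boundary controllability for a degenerate and singular wave equation}, arXiv:2108.04159.
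\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992).
\bibitem{CR} G. L. Choy, P. G. Richards, \emph{Pulse distortion and Hilbert transformation in multiply reflected and refracted body waves}, Bull. Seismol. Soc. Amer. 65 (1975).
\bibitem{CS} \'O. Ciaurri, K. Stempak, \emph{Transplantation and multiplier theorems for Fourier--Bessel expansions}, Trans. Amer. Math. Soc. 358 (2006).
\bibitem{DPRS} J. Dziuba\'nski, M. Preisner, L. Roncal, P. R. Stinga, \emph{Hardy spaces for Fourier--Bessel expansions}, J. Anal. Math. 128 (2016).
\bibitem{FS} C. Fefferman, E. M. Stein, \emph{$H^p$ spaces of several variables}, Acta Math. 129 (1972).
\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{Gi} J. E. Gilbert, \emph{Maximal theorems for some orthogonal series. I}, Trans. Amer. Math. Soc. 145 (1969).
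\bibitem{Gu} M. Gueye, \emph{Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations}, SIAM J. Control Optim. 52 (2014).
\bibitem{GLS} M. Gugat, G. Leugering, G. Sklyar, \emph{$L^p$-optimal boundary control for the wave equation}, SIAM J. Control Optim. 44 (2005).
\bibitem{HKT} M. V. de Hoop, A. Kykk\"anen, E. Tr\'elat, \emph{Boundary observability for gas giant metrics}, arXiv:2605.11620.
\bibitem{JaSa} P. Jaming, C. Saba, \emph{From Ingham to Nazarov's inequality: a survey on some trigonometric inequalities}, arXiv:2311.17714.
\bibitem{Ja} S. Janson, \emph{Characterizations of $H^1$ by singular integral transforms on martingales and $\R^n$}, Math. Scand. 41 (1977).
\bibitem{JS} V. K. Jena, A. Shao, \emph{Observability for wave equations with critically singular potentials}, arXiv:2608.28132.
\bibitem{Ka} Y. Kanjin, \emph{A transplantation theorem for the Hankel transform on the Hardy space}, Tohoku Math. J. 57 (2005).
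\bibitem{KoLo} V. Komornik, P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.
\bibitem{KL} W. Krabs, G. Leugering, \emph{On boundary controllability of one-dimensional vibrating systems by $W_0^{1,p}$-controls for $p\in[2,\infty]$}, Math. Methods Appl. Sci. 17 (1994).
\bibitem{LG} M. L\'opez-Garc\'ia, \emph{Exact boundary controllability of a singular/degenerate wave equation via singular Sturm--Liouville theory}, arXiv preprint, August 2026.
\bibitem{Uc} A. Uchiyama, \emph{A constructive proof of the Fefferman--Stein decomposition of $\BMO(\R^n)$}, Acta Math. 148 (1982).
\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{Wei} L. Wei, \emph{Sharp observation time for wave equations with an inverse-square boundary potential}, arXiv:2610.39475.
\end{thebibliography}
\end{document}
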